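# The Exact Price of Amending a Model: Sharp $L^p$ Guarantees in Hammerstein Systems Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—An existing model of the nonlinearity in a Hammerstein system is to be corrected from measurements, and the correction should not make it worse. We determine how far this can be guaranteed when no bound on smoothness is known. The input is white, the signals are bounded, and output averages concentrate. The error is measured in $L^p$, $1\le p<\infty$, and the unknown input density may vary by a factor $B$. The least bound on the growth of the error that a convergent algorithm can guarantee with high probability is an explicit factor $\kappa(p,B)$. It equals $1+B$ for $p=1$ and $(1+B)/(2\sqrt B)$ for $p=2$, and it is one only when $p=2$ and $B=1$. A scalar gain applied to any bounded add-on attains this factor. An on-line algorithm, which does not know $B$, attains it against the best of $M$ models. For $k$ measurements and $\ln k\le M\le 2^k$, its remainder has the optimal order $(\ln M/k)^{1/\max\{2,p\}}$. Rules that merely select a model cannot have a factor below $2\kappa-1$.**

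***Index Terms*—Aggregation, covariate shift, Hammerstein system, model amendment, nonlinear system identification, on-line algorithm, optimal approximation factor, oracle inequality.**

## I. INTRODUCTION

Parametric models of system nonlinearities are often kept in service although they are known to be inexact. Śliwiński, Rozenblit, Marcellin and Klempous [1] proposed to leave a polynomial model of a Hammerstein nonlinearity intact and to attach a wavelet add-on to it. They showed that the sum converges to the true characteristic. Convergence, however, does not tell a user with a finite record, and no knowledge of smoothness, whether switching the add-on on will do harm.

We ask for the least $\kappa$ such that a convergent algorithm can guarantee

$$\text{error of the amended model}\le\kappa\cdot\text{error of the existing model}$$

with high probability, for every bounded nonlinearity. We also ask the stronger question in which the existing model is replaced by the best member of a family, such as the best polynomial, and a vanishing remainder is allowed. For white inputs and bounded signals, under the assumptions of Section II, we obtain

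- the exact factor, the same in both questions, for every $L^p$ error with $1\le p<\infty$ and every bound on the variation of the input density;
- a recursive gain which gives a bounded add-on this guarantee with no remainder;
- an on-line algorithm which attains the factor against a whole family, with a remainder of optimal order once the family has at least logarithmically many members.

For the squared error weighted by the input distribution, the factor is known to be one in static regression; see [2], [3] for aggregation and [4] for hold-out correction of a black-box model. For $L^p$ errors, Goldenshluger [5] gave a selection rule with factor 3 in the white noise model, in the line of the $L^1$ density estimates of [6].

The closest result is that of Bousquet, Kane and Moran [7]. In $L^1$ density estimation the optimal factor is 3 for selection and 2 for unrestricted algorithms, and the latter is attained with a nearly optimal sample size [8]. Regression under a change of input distribution is treated in [9], where the error of the best model is measured in the supremum norm. To our knowledge, the optimal factor in regression was not known for any $(p,B)\ne(2,1)$, even without dynamics.

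## II. ASSUMPTIONS AND PRELIMINARIES

The Hammerstein system is described by

$$y_t=\sum_{i=0}^{\infty}\lambda_i m(x_{t-i})+z_t. \tag{1}$$

As in [1], [10], the function to be recovered is the scaled and shifted characteristic $\mu=\lambda_0m+Em(x_1)\sum_{i\ge1}\lambda_i$. Thus

$$y_t=\mu(x_t)+e_t,\qquad e_t=\sum_{i\ge1}\lambda_i\,[m(x_{t-i})-Em(x_1)]+z_t. \tag{2}$$

We write $P\phi=\int\phi\,dP$ and assume the following.

1) The inputs are independent and have a common unknown distribution $P$ on $[0,1]$. The noise $\{z_t\}$ is independent of the input. It may be correlated, and its distribution is unknown.

2) The function $m$ is measurable and, in suitable units, $\sup|m|\sum_i|\lambda_i|+\sup_t|z_t|\le1$. A *model* is a measurable function bounded in absolute value by one.

3) Errors are measured in the norm $\|\cdot\|$ of $L^p(Q)$, where $1\le p<\infty$ and $Q$ is a probability measure. The density $f=dP/dQ$ exists and $\sup f\le B\inf f$.

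4) For a known $\sigma\ge2$, the average $\bar y=n^{-1}\sum_{t=1}^n y_t$ satisfies, for all $n$ and all $\ell>0$,

$$\Pr\{|b|>\sigma\sqrt{\ell/n}\}\le2e^{-\ell},\qquad b=\bar y-P\mu. \tag{3}$$

No smoothness is required of $m$ or $f$. Assumption 2 gives $|y_t|\le1$ and $|\mu|\le1$, and Assumption 3 gives $1/B\le f\le B$.

Assumption 4 concerns only the constant level of $\mu$. By Hoeffding's inequality it holds with $\sigma=2$ if $z_t=\sum_i\theta_i\zeta_{t-i}$, where the $\zeta_t$ are independent with zero mean and $\sup|m|\sum|\lambda_i|+\sup|\zeta_t|\sum|\theta_i|\le1$.

*Remark 1:* If $Q$ is Lebesgue measure and $p=2$, then $\|\cdot\|^2$ is the integrated squared error used in [1]. If $Q=P$, then $B=1$ and the input distribution is arbitrary. In general, $Q$ may describe operating conditions that differ from those of the experiment.

### A. The Error Factor

Define $\kappa=\kappa(p,B)$ by

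$$\kappa^p=\sup_{s>0}\frac{(1+B^ps^{p-1})\,\big(1+s^{1/(p-1)}\big)^{p-1}}{(1+Bs)^p}, \tag{4}$$

where for $p=1$ the second factor of the numerator is read as $\max\{1,s\}$. The fraction has finite limits at $0$ and $\infty$, so $\kappa$ is finite. Direct calculation gives

$$\kappa(1,B)=1+B,\qquad \kappa(2,B)=\frac{1+B}{2\sqrt B}. \tag{5}$$

For $p>1$, Hölder's inequality shows that the fraction is at least one, with equality exactly when $B^ps^{p-1}=s^{1/(p-1)}$. Hence $\kappa\ge1$, and $\kappa=1$ if and only if $p=2$ and $B=1$.

Call numbers $u_1>0>u_2$, $\alpha\in(0,1)$ and $\rho_1,\rho_2\in[1,B]$ a *balanced pair* if

$$\alpha\rho_1u_1+(1-\alpha)\rho_2u_2=0. \tag{6}$$

For real $c$ put

$$|u-c|_\alpha=\big(\alpha|u_1-c|^p+(1-\alpha)|u_2-c|^p\big)^{1/p},\qquad J(c)=|c|^{p-1}\operatorname{sgn}c.$$

*Lemma 1:* (i) The factor $\kappa$ is the supremum of $|u|_\alpha/|u-c|_\alpha$ over all balanced pairs and all real $c$.

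(ii) There is $\Lambda=\Lambda(p,B)>0$ such that, for all real $u,c$ and all $\rho\in[1,B]$,

$$|u|^p\le\kappa^p|u-c|^p+\Lambda\rho\,u\,J(c). \tag{7}$$

For $p=1$, this remains true if $J(0)$ is replaced by any number in $[-1,1]$.

*Proof:* See Appendix A. ∎

Let $g$ and $h$ be bounded functions. Substituting $u=\mu-h$, $c=g-h$ and $\rho=f/\inf f$ in (7), and integrating with respect to $Q$, we get

$$\|\mu-h\|^p\le\kappa^p\|\mu-g\|^p+\frac{\Lambda}{\inf f}\,P[(\mu-h)J(g-h)]. \tag{8}$$

This holds with any bounded function in place of $\mu$. Both algorithms rest on it, because the last term is linear in $\mu$ and is an average under the actual input distribution.

*Remark 2:* Two special cases of (4) are classical constants. The number $\kappa(p,1)\le2$ is the norm of the operator subtracting the mean in $L^p[0,1]$, found by Franchetti [11]; see [12] for the corresponding moment inequality. The number $\kappa(2,B)^2$ is the Kantorovich constant.

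## III. IDENTIFICATION ALGORITHMS

Let $k=3n$ measurements be taken. The first $n$ form a *pilot* record. It provides $\bar y$ and may be used to fit any models or add-ons. The remaining measurements are read two at a time:

$$X_i=x_{n+2i-1},\quad Y_i=y_{n+2i-1},\quad X_i'=x_{n+2i},\qquad i=1,\dots,n.$$

For functions $h$ and $\phi$ define the score

$$v_i(h,\phi)=(Y_i-h(X_i))\,\phi(X_i)-(Y_i-\bar y)\,\phi(X_i'). \tag{9}$$

The second term uses an input which arrives after $Y_i$. It cancels the conditional bias caused by the dynamics and by the correlation of the noise.

Let $\mathcal F_i$ be generated by the whole noise sequence and by $\{x_t:t\le n+2i\}$. Let $E_i$ denote expectation given $\mathcal F_{i-1}$.

*Lemma 2:* Under Assumptions 1 and 2, let $h,\phi$ be bounded and $\mathcal F_{i-1}$-measurable, and put $G=3+\sup|h|$. Then

$$E_iv_i=P[(\mu+b-h)\phi],\qquad |v_i|\le G\sup|\phi|,\qquad E_iv_i^2\le G^2P\phi^2. \tag{10}$$

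*Proof:* See Appendix A. ∎

### A. A Gain for a Given Add-On

Let $\tilde\mu$ be the existing model. Let $d$ be an estimate of $\mu-\tilde\mu$ obtained from the pilot, with $\sup|d|\le D$. We suppose $\|d\|>0$, since otherwise there is nothing to add.

Fix $0<\delta\le1/2$, and put $\ell=\ln(6/\delta)$, $\phi=J(d)$ and

$$T(a)=\frac1n\sum_{i=1}^nv_i(\tilde\mu+ad,\phi),\qquad \Delta=(8+2D+\sigma)\left(\|\phi\|_{L^2(Q)}\sqrt{\frac{B\ell}{n}}+\sup|\phi|\,\frac{\ell}{n}\right). \tag{11}$$

The amended model is

$$\hat\mu_d=\tilde\mu+\hat a\,d,\qquad \hat a=\max\{a\in[0,1]:T(a)\ge\Delta\}, \tag{12}$$

with $\hat a=0$ if the set is empty. This rule uses $Q$, $B$ and $\sigma$, but not $f$ or the impulse response.

### B. Amendment of a Family of Models

Let $\mathcal G$ be a finite family of models with prior weights $w_g>0$, $\sum_gw_g\le1$. Both may depend on the pilot. Let $\eta$ range over the $H=1+\lceil\log_2n\rceil$ step sizes

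$$\eta_0,\ \eta_0/2,\ \dots,\ \eta_0/2^{H-1},\qquad \eta_0=2^{-p-2}.$$

Start from $W_0(g,\eta)=w_g$. At step $i$, put $\omega_i(g)=\sum_\eta\eta\,W_{i-1}(g,\eta)$ and

$$h_i(x)=\arg\min_{a\in\mathbb R}\sum_{g\in\mathcal G}\omega_i(g)\,|g(x)-a|^p,\qquad \phi_{i,g}=J(g-h_i). \tag{13}$$

The optimality condition in (13) reads

$$\sum_{g\in\mathcal G}\omega_i(g)\,\phi_{i,g}(x)=0\quad\text{for every }x. \tag{14}$$

For $p=1$ we take the smallest minimizer, which is a weighted median. The models with $g(x)=h_i(x)$ then receive the common value $\phi_{i,g}(x)\in[-1,1]$ for which (14) holds.

The update and the final estimate are

$$W_i(g,\eta)=W_{i-1}(g,\eta)\,[1+\eta\,v_i(h_i,\phi_{i,g})],\qquad \hat\mu_{\mathcal G}=\frac1n\sum_{i=1}^nh_i. \tag{15}$$

Since $|h_i|\le1$ and $|\phi_{i,g}|\le2^{p-1}$, Lemma 2 gives $|\eta v_i|\le1/2$, so the weights stay positive. The algorithm uses none of $Q$, $B$, $\sigma$, $f$ and $\{\lambda_i\}$.

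*Remark 3:* Multiplicative updates of this form, and their mixing over step sizes, come from prediction with expert advice [13], [14]. Choosing the forecast so that the total weight cannot grow is the idea of defensive forecasting [15]. Loss guarantees are derived from small residual correlations in, e.g., [16]. Here these devices are combined with the sharp inequality (7) and the score (9).

### C. Computational Issues

The function $T$ is affine, so (12) needs two running sums. A step of (15) needs $h_i$ only at $X_i$ and $X_i'$. It takes two scalar convex minimizations and $O(|\mathcal G|H)$ further operations. To evaluate $\hat\mu_{\mathcal G}$, one either keeps the weights $\omega_i$ or accumulates $h_i$ at the points of interest. Neither recursion revisits a measurement.

## IV. ALGORITHM PROPERTIES

### A. Guarantee for the Existing Model

*Theorem 1:* Let Assumptions 1–4 hold and put $N=(\sup|d|/\|d\|)^p$. With probability at least $1-\delta$, both

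$$\|\hat\mu_d-\mu\|\le\kappa\,\|\tilde\mu-\mu\| \tag{16}$$

and

$$\|\hat\mu_d-\mu\|\le(1+B)\,\|\tilde\mu+d-\mu\|+C\,N^{\max\{0,\,1/2-1/p\}}\sqrt{\ell/n}, \tag{17}$$

where $C$ depends only on $p,B,D,\sigma$.

*Proof:* See Appendix B. ∎

Inequality (16) has no remainder and holds for every record length, however poor the add-on. Inequality (17) shows that a good add-on keeps its rate:

- For $p\le2$ the last term is of the parametric order $n^{-1/2}$. Any add-on, including that of [1], can be used after clipping $\tilde\mu+d$ to $[-1,1]$, which does not increase its error.
- For $p>2$ and Lebesgue $Q$, a bounded expansion in compactly supported wavelets up to scale $K$ has $N=O(2^K)$. With the scale rule $2^K\asymp n^{1/(2\gamma+1)}$ of [1], the last term is $o(n^{-\gamma/(2\gamma+1)})$.

### B. Guarantee for a Family of Models

The next theorem is the main positive result.

*Theorem 2:* Let Assumptions 1 and 2 hold, let $0<\delta\le1/2$, and put $L_g=\ln\frac{H}{w_g\delta}$. With probability at least $1-\delta$, simultaneously for all $g\in\mathcal G$ and all pairs $(Q,B)$ satisfying Assumption 3,

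$$\|\hat\mu_{\mathcal G}-\mu\|\le\kappa(p,B)\,\|g-\mu\|+C\left(\frac{L_g}{n}\right)^{1/\max\{2,p\}}+(1+\kappa)\,|b|, \tag{18}$$

where $C$ depends only on $p$ and $B$.

*Proof:* See Appendix C. ∎

Under Assumption 4 the last term is $O(\sqrt{\ln(2/\delta)/n})$ outside a further event of probability $\delta$. For $M\ge2$ equally weighted models, fixed $\delta$ and $\ln k\le M\le2^k$, the whole remainder is therefore

$$O\big((\ln M/k)^{1/\max\{2,p\}}\big).$$

Infinite classes are handled by nets.

*Corollary 1:* Let Assumptions 1–4 hold, with $1\le p\le2$ and $n\ge2$. Let $\Pi_q$ consist of the models which are polynomials of degree less than $q$. Let $\mathcal C$ be a class of models having, for each $\varepsilon\in(0,1)$, an $\varepsilon$-net in $\|\cdot\|$ of at most $\exp(A_0\varepsilon^{-1/\nu})$ models. For a suitable $\mathcal G$, with probability at least $1-2\delta$, both

$$\|\hat\mu_{\mathcal G}-\mu\|\le\kappa\inf_{g\in\Pi_q}\|g-\mu\|+C\sqrt{\frac{q\ln n+\ln(1/\delta)}{n}}$$

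and

$$\|\hat\mu_{\mathcal G}-\mu\|\le\kappa\inf_{g\in\mathcal C}\|g-\mu\|+Cn^{-\nu/(2\nu+1)}+C\sqrt{\frac{\ln(1/\delta)}{n}},$$

where $C$ depends only on $p,B,\sigma,A_0,\nu$.

*Proof:* The set $\Pi_q$ is the unit ball of a $q$-dimensional space in the supremum norm, so it has a $1/n$-net of at most $(3n)^q$ points. Join it with an $n^{-\nu/(2\nu+1)}$-net of $\mathcal C$, spread the weight $1/2$ evenly over each net, and apply (18) and (3). ∎

For Lebesgue $Q$, the entropy condition holds for a Hölder ball of exponent $\nu$ [17]. It also holds for functions glued from a bounded number of pieces of members of such a ball, since the jump positions add only $O(\ln(1/\varepsilon))$ to the entropy. One estimate thus competes with the best polynomial and has squared error of order $k^{-2\nu/(2\nu+1)}$ on this class, with or without jumps. These nets are large, so in practice $\mathcal G$ would consist of the existing model and several pilot estimates.

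*Remark 4:* If $\kappa>1$, the remainder can be removed for one chosen model $\tilde\mu\in\mathcal G$. Put $r=\|\tilde\mu-\mu\|$, and let $R$ be a known number with $\|\hat\mu_{\mathcal G}-\mu\|\le\kappa r+R$, as supplied by (18) and (3). Move $\hat\mu_{\mathcal G}$ straight toward $\tilde\mu$ by the distance $cR$, where $c=2\kappa/(\kappa-1)$, stopping at $\tilde\mu$ if it is reached.

If it is not reached, then $r_0=\|\hat\mu_{\mathcal G}-\tilde\mu\|>cR$ and $r\ge(r_0-R)/(1+\kappa)$. The fraction travelled, $s=cR/r_0$, therefore satisfies $s(\kappa-1)r\ge R$. The new error is at most $sr+(1-s)(\kappa r+R)\le\kappa r$, and the bounds for the other models grow by at most $cR$.

*Remark 5:* Theorem 2 holds conditionally on the noise sequence. It therefore extends, by rescaling, to zero-mean Gaussian noise of known bounded variance and any correlation. The middle term of (18) is then multiplied by $O(\sqrt{\ln(k/\delta)})$, and the probability becomes $1-2\delta$.

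### C. Optimality

Now let $Q$ be Lebesgue measure. An *algorithm* is any rule, possibly randomized, which maps $k$ measurements to a function $\hat\mu\in L^p$. A *static system* is one satisfying Assumptions 1–4 with $\lambda_0=1$, $\lambda_i=0$ for $i\ge1$, and white zero-mean noise.

*Theorem 3:* For every $1\le\kappa'<\kappa(p,B)$ there is $\varepsilon>0$, independent of $k$, for which (a) and (b) hold. Part (c) holds for all $p$ and $B$.

(a) There is a static system $S_0$, with uniform input and a constant nonlinearity, with the following property. Let $\tilde\mu\equiv0$, and suppose that an algorithm using $k$ measurements satisfies

$$\Pr\{\|\hat\mu-\mu\|\le\kappa'\|\tilde\mu-\mu\|+\varepsilon\}\ge1-\delta \tag{19}$$

for every static system. Then on $S_0$ its error is at least $\varepsilon$ with probability at least $1-\delta$.

(b) There are two constant models $g_1,g_2$ such that, for every $k$ and every algorithm which returns one of them, some static system gives

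$$\Pr\{\|\hat\mu-\mu\|\ge(2\kappa'-1)\min_j\|g_j-\mu\|+\varepsilon\}\ge1/3.$$

(c) For $2\le M\le2^k$ there is a family of at most $M$ models such that, for every algorithm, some static system with $\mu$ in the family gives

$$\Pr\{\|\hat\mu-\mu\|\ge c_0(\ln M/k)^{1/\max\{2,p\}}\}\ge1/7,$$

where $c_0>0$ is an absolute constant.

*Proof:* See Appendix D. ∎

The following conclusions can be drawn:

- An algorithm which improves the factor in (16) fails to converge even when the existing model is wrong only by a constant. In particular, a convergent amendment which does no harm exists only for $p=2$ and $B=1$.
- The factor in (18) cannot be lowered with any vanishing remainder, already for two models. Indeed, apply (a), with $\delta<1/2$, to the family consisting of $\tilde\mu$ and the nonlinearity of $S_0$.
- Whenever $\kappa>1$, selecting among the models is strictly worse than amending them.

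*Remark 6:* Part (a) exploits the unknown distribution of the noise, but knowing it does not remove the obstacle. Suppose that the noise is known to be white and standard Gaussian, and that (19) holds without the term $\varepsilon$ for all $|m|\le1$ and all admissible $f$. Then for some constant nonlinearity the error is at least $\varepsilon\delta^{1/2}k^{-1/4}$ with probability at least $1-2\delta$. This is also proved in Appendix D.

## V. ILLUSTRATION

The bounds can be checked by hand for the criterion of [1], that is, for $p=2$ and Lebesgue $Q$. Let $B=4$, so that $\kappa=1.25$.

Divide $[0,1]$ into very short cells. Let $\mu=0.8$ on a randomly placed fifth of each cell and $\mu=-0.2$ on the rest. Let the input density be four times larger on the first set, and let there be no noise. The model $\tilde\mu\equiv0$ has error $0.4$.

Until two inputs fall in one cell, the data look exactly like measurements of the constant $0.3$ in noise $\pm0.5$. A convergent algorithm must therefore move toward this constant, whose error is $0.5=1.25\cdot0.4$.

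Conversely, for $p=2$ inequality (7) holds with $\Lambda=1+1/B$. For $B=4$ and $c=1$ it becomes

$$9u^2+(20\rho-50)u+25\ge0,\qquad 1\le\rho\le4.$$

The left side is affine in $\rho$ and equals $(3u-5)^2$ and $(3u+5)^2$ at the two ends of the range.

A rule which selects between the constants $0.8$ and $-0.2$ cannot tell this system from the one with the two values interchanged. The errors of these constants are $\sqrt{4/5}$ and $\sqrt{1/5}$, so selection pays a factor $2$ where amendment pays $1.25$.

For a uniform input, (4) gives $\kappa=2$, $1$, $1.096$ and $1.212$ (the last two rounded) for $p=1,2,3,4$.

## VI. CONCLUSION

For Hammerstein systems with white input and bounded signals, the price of amending a model without knowledge of smoothness is the factor (4). No convergent algorithm guarantees less, and one scalar gain on the add-on guarantees that much. A single on-line estimate attains the same factor against a family of models, for all error weightings comparable with the input distribution at once.

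The lower bounds concern guarantees which are uniform over systems, and they use step functions whose number of jumps grows with the record. We have not determined the best guarantee under a known bound on smoothness. The exact factor for selection rules also remains to be found.

## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

*Lemma 1(i).* By homogeneity, take $u_1=1-\beta$ and $u_2=-\beta$ with $0<\beta<1$. With $s=\alpha/(1-\alpha)$, condition (6) says that $\beta/(1-\beta)=s\rho_1/\rho_2$. The minimum over $c$ is attained in $[u_2,u_1]$, and Hölder's inequality gives

$$\min_c|u-c|_\alpha^p=\big(\alpha^{-1/(p-1)}+(1-\alpha)^{-1/(p-1)}\big)^{1-p}=\frac{\alpha}{(1+s^{1/(p-1)})^{p-1}}.$$

For $p=1$ the minimum is $\min\{\alpha,1-\alpha\}=\alpha/\max\{1,s\}$. In either case it does not depend on $\beta$.

The quantity $|u|_\alpha^p=\alpha(1-\beta)^p+(1-\alpha)\beta^p$ is convex in $\beta$. It is therefore largest when $\rho_1/\rho_2$ equals $B$ or $1/B$. The reflection $(\alpha,\beta)\mapsto(1-\alpha,1-\beta)$ exchanges these cases, so we may take $\beta=Bs/(1+Bs)$. Then

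$$|u|_\alpha^p=\frac{\alpha(1+B^ps^{p-1})}{(1+Bs)^p},$$

and division yields (4).

*Lemma 1(ii).* Put $F(u)=|u|^p-\kappa^p|u-1|^p$. Given $u_1>0>u_2$ and $\rho_1,\rho_2\in[1,B]$, choose $\alpha$ and $1-\alpha$ proportional to $1/(\rho_1u_1)$ and $1/(\rho_2|u_2|)$. The pair is balanced, so $\alpha F(u_1)+(1-\alpha)F(u_2)\le0$ by (i). Equivalently,

$$\frac{F(u_1)}{\rho_1u_1}\le\frac{F(u_2)}{\rho_2u_2}.$$

Let $\Lambda$ be the supremum of the left side over $u_1$ and $\rho_1$. It is at least $F(1)=1$ and at most any value of the right side. Hence $F(u)\le\Lambda\rho u$ for $u$ of either sign, and also for $u=0$, since $F(0)<0$. This is (7) for $c=1$.

For $c\ne0$, apply it to $u/c$ and multiply by $|c|^p$. The case $c=0$ follows by letting $c\to0$. For $p=1$ the two one-sided limits give the values $\pm1$ in place of $J(0)$, and their convex combinations give the rest. ∎

*Lemma 2.* By (2), $Y_i=\mu(X_i)+e$, where $e$ and $\bar y$ are $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, the inputs $X_i$ and $X_i'$ are independent with law $P$. Therefore

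$$E_iv_i=P[(\mu-h)\phi]+e\,P\phi-(P\mu+e-\bar y)\,P\phi=P[(\mu+b-h)\phi].$$

Also, $|v_i|\le(1+\sup|h|)\,|\phi(X_i)|+2|\phi(X_i')|$. This gives the second claim and, by Minkowski's inequality, the third. ∎

## APPENDIX B
## PROOF OF THEOREM 1

Condition on $\mathcal F_0$ and put

$$\Theta(a)=P[(\mu-\tilde\mu-ad)\phi].$$

We use the martingale Bernstein inequality [18]. If martingale differences are bounded in absolute value by $c$, and their conditional variances sum to at most $V$, then their sum exceeds $\sqrt{2V\ell}+\frac23c\ell$ in absolute value with probability at most $2e^{-\ell}$.

Apply it to the centered scores for $a=0$ and $a=1$. By Lemma 2 we may take

$$c=2(4+D)\sup|\phi|,\qquad V=n(4+D)^2B\|\phi\|_{L^2(Q)}^2.$$

The conditional mean of each score is $\Theta(a)+bP\phi$, and $|P\phi|\le\sqrt B\|\phi\|_{L^2(Q)}$. Using also (3), we obtain, with probability at least $1-6e^{-\ell}=1-\delta$,

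$$|T(a)-\Theta(a)|\le\Delta\quad\text{for }a=0,1.$$

Both functions are affine, so this holds on all of $[0,1]$. We work on this event.

If $\hat a=0$, then (16) holds because $\kappa\ge1$. If $\hat a>0$, then $\Theta(\hat a)\ge0$ and $J(\tilde\mu-\hat\mu_d)=-\hat a^{p-1}\phi$. The last term of (8), taken with $g=\tilde\mu$ and $h=\hat\mu_d$, is thus nonpositive. This proves (16).

If $\hat a=1$, then (17) is immediate. Otherwise $T(\hat a)\le\Delta$, and so

$$2\Delta\ge\Theta(\hat a)=\Theta(1)+(1-\hat a)\,P|d|^p.$$

Put $r=\|\tilde\mu+d-\mu\|$. Hölder's inequality gives $|\Theta(1)|\le r\|d\|^{p-1}\sup f$, while $P|d|^p\ge\|d\|^p\inf f$. Hence

$$(1-\hat a)\|d\|\le Br+2B\Delta/\|d\|^{p-1}.$$

Since also $(1-\hat a)\|d\|\le\|d\|$, the triangle inequality gives

$$\|\hat\mu_d-\mu\|\le(1+B)r+\min\{\|d\|,\ 2B\Delta/\|d\|^{p-1}\}.$$

It remains to bound the minimum. Write $\tau=\sqrt{\ell/n}$.

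Let $p\le2$. If $\tau>1$ or $\|d\|\le\tau$, the first entry is at most $(1+D)\tau$. Otherwise, the bounds $\|\phi\|_{L^2(Q)}\le\|d\|^{p-1}$ and $\sup|\phi|\le D^{p-1}$ show that the second entry is at most $C(\tau+\tau^{3-p})\le2C\tau$.

Let $p>2$. Then

$$\|\phi\|_{L^2(Q)}\le N^{1/2-1/p}\|d\|^{p-1},\qquad \sup|\phi|=N^{1-1/p}\|d\|^{p-1}.$$

If $N\tau^2\le1$, the second entry is at most $CN^{1/2-1/p}\tau$. If $N\tau^2>1$, the first is at most $DN^{-1/p}\le DN^{1/2-1/p}\tau$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

Write $\mu'=\mu+b$ and $v_{i,g}=v_i(h_i,\phi_{i,g})$, and put

$$S_g=\sum_{i=1}^nP[(\mu'-h_i)\phi_{i,g}],\qquad V_g=16\sum_{i=1}^nP\phi_{i,g}^2.$$

*Step 1: the total weight is constant.* The score (9) is linear in $\phi$, so (14) gives $\sum_g\omega_i(g)v_{i,g}=0$. By (15), $\sum_{g,\eta}W_i(g,\eta)$ does not depend on $i$. The weights being positive, $W_n(g,\eta)\le H$ for all $g$ and $\eta$.

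*Step 2: the residual correlations are small.* For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Lemma 2, with $G\le4$, gives

$$E_i(1+\eta v_{i,g})^{-1}\le\exp\{-\eta P[(\mu'-h_i)\phi_{i,g}]+32\eta^2P\phi_{i,g}^2\}.$$

Iterating, we find that the variable

$$\frac{w_g}{W_n(g,\eta)}\exp(\eta S_g-2\eta^2V_g)$$

has mean at most one given $\mathcal F_0$. By Markov's inequality, it exceeds $H/(w_g\delta)$ with probability at most $w_g\delta/H$. Sum over $g$ and $\eta$ and use Step 1. With probability at least $1-\delta$,

$$S_g\le2L_g/\eta+2\eta V_g\quad\text{for all }g,\eta. \tag{20}$$

This event does not involve $Q$ or $B$, and the rest of the proof is deterministic.

Put $\eta^*=\sqrt{L_g/V_g}$. Since $V_g\le4^{p+1}n$ and $L_g\ge1/4$, we have $\eta^*\ge\eta_0/\sqrt n$. If $\eta^*\le\eta_0$, the grid contains a step size in $[\eta^*/2,\eta^*]$, and we use it in (20). Otherwise we use $\eta_0$. In both cases

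$$S_g\le6\sqrt{L_gV_g}+4L_g/\eta_0. \tag{21}$$

*Step 3: passage to the error.* Fix $g$, $Q$ and $B$, and put

$$A=\Big(\frac1n\sum_i\|\mu'-h_i\|^p\Big)^{1/p},\qquad r=\|\mu'-g\|,\qquad \tau=\sqrt{L_g/n},\qquad R=\tau^{2/\max\{2,p\}}.$$

We may assume $\tau\le1$, since the left side of (18) never exceeds two. We claim that

$$A\le\kappa r+CR. \tag{22}$$

This is clear if $A\le\kappa r$ or $A\le R$, so suppose that neither holds. By Minkowski's inequality,

$$\Big(\frac1n\sum_i\|g-h_i\|^p\Big)^{1/p}\le A+r\le2A.$$

It follows that

$$V_g/n\le CA^{\min\{2p-2,\,p\}}. \tag{23}$$

For $p=1$ this is because $|\phi_{i,g}|\le1$. For $1<p\le2$ it follows from $f\le B$ and Jensen's inequality. For $p>2$ it follows from $f\le B$ and $|g-h_i|^{2p-2}\le2^{p-2}|g-h_i|^p$.

Apply (8) to $\mu'$, $g$ and $h_i$, and average over $i$. Together with (21) and (23), this gives

$$A^p-(\kappa r)^p\le C\big(\tau A^{\min\{p-1,\,p/2\}}+\tau^2\big).$$

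The left side is at least $A^{p-1}(A-\kappa r)$. Divide by $A^{p-1}$ and use $A>R$:

$$A-\kappa r\le\begin{cases}C(\tau+\tau^{3-p})\le2CR,& p\le2,\\[2pt] C(\tau R^{1-p/2}+\tau^2R^{1-p})=2CR,& p>2.\end{cases}$$

This proves (22). By convexity, $\|\hat\mu_{\mathcal G}-\mu'\|\le A$. Since $\|\mu'-\mu\|=|b|$, inequality (18) follows. ∎

## APPENDIX D
## PROOF OF THEOREM 3

The construction randomizes the rapidly oscillating two-valued functions which Opial [19] used to distinguish $L^p$, $p\ne2$, from Hilbert space.

By Lemma 1(i), choose a balanced pair and a number $c$ such that

$$2\varepsilon:=|u|_\alpha-\kappa'|u-c|_\alpha>0,$$

scaled so that $|u_1|,|u_2|,|c|\le1/4$. Put $\bar\rho=\alpha\rho_1+(1-\alpha)\rho_2$. Let $U$ equal $u_1$ with probability $\alpha\rho_1/\bar\rho$, and $u_2$ otherwise. By (6), $EU=0$.

Divide $[0,1]$ into $I$ equal cells. Regard each as a circle, and choose in it an arc of relative length $\alpha$, at a uniformly random position, independently for different cells. Put

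$$(u(x),f(x))=\begin{cases}(u_1,\rho_1/\bar\rho)&\text{on the arcs,}\\ (u_2,\rho_2/\bar\rho)&\text{elsewhere.}\end{cases}$$

For every position of the arcs, $f$ is a density satisfying Assumption 3, each cell has probability $1/I$, and $\|u-a\|=|u-a|_\alpha$ for all constants $a$.

Draw $k$ inputs from $f$. Their cells are independent and uniform, whatever the arcs. Suppose these cells are distinct, and average over the arcs. Each input is then uniform in its cell, and the values $u(x_t)$ are independent copies of $U$, independent of the inputs. Consequently:

$(\ast)$ The averaged law of $(x_t,u(x_t))_{t\le k}$ is within $k^2/I$, in total variation, of the law of independent uniform inputs accompanied by independent copies of $U$.

*Part (a).* Let $S_0$ have uniform input, nonlinearity $\mu_0\equiv-c$, and white noise distributed as $U$. Compare it with the noise-free static systems having density $f$ and nonlinearity $\mu=u-c$. For each of these, the event in (19) implies

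$$\|\hat\mu-\mu_0\|\ge\|\mu-\mu_0\|-\|\hat\mu-\mu\|\ge|u|_\alpha-\kappa'|u-c|_\alpha-\varepsilon=\varepsilon.$$

By $(\ast)$, the event $\|\hat\mu-\mu_0\|\ge\varepsilon$ has probability at least $1-\delta-k^2/I$ under $S_0$. Let $I\to\infty$.

*Part (b).* Take the models $c$ and $-c$. Consider the static systems with density $f$, nonlinearity $\pm u$, and white noise distributed as $\mp U$. The difference of two independent copies of $U$ is symmetric. So, by $(\ast)$, for large $I$ the averaged data laws for both signs are within $1/6$ of one common law.

For the sign $+$, the model $c$ has error $|u-c|_\alpha$, and the model $-c$ has error

$$|u+c|_\alpha\ge2|u|_\alpha-|u-c|_\alpha=(2\kappa'-1)|u-c|_\alpha+4\varepsilon.$$

For the sign $-$ the roles are reversed. Under the common law one of the models is returned with probability at least $1/2$. Choose the sign for which it is the worse one. For some position of the arcs it is then returned with probability at least $1/3$.

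*Part (c).* This is a standard hypercube argument. Take a uniform input and noise with density $2\cos^2(\pi z)$ on $[-1/2,1/2]$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2$. Hence a shift by $a$ produces a squared Hellinger distance of at most $\pi^2a^2$.

Let $j=\lfloor\log_2M\rfloor$. The models take a value $0$ or $a$ on each of $j$ disjoint intervals of length $w$, and vanish elsewhere, where

$$(a,w)=\big(\tfrac17\sqrt{j/k},\ 1/j\big)\ \text{ for }p\le2,\qquad (a,w)=\big(\tfrac17,\ 1/k\big)\ \text{ for }p>2.$$

If two models differ on one interval, their data laws have squared Hellinger distance at most $kw\pi^2a^2<1/4$, and so total variation distance at most $1/2$.

On each interval, decode $\hat\mu$ as the value nearer to it in $L^p$. Under the uniform prior on the models, each interval is decoded wrongly with probability at least $1/4$. Hence at least $j/8$ intervals are wrong with probability at least $1/7$. In that case

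$$\|\hat\mu-\mu\|\ge\frac a2\Big(\frac{jw}{8}\Big)^{1/p},$$

which has the asserted order. ∎

*Proof of Remark 6.* Repeat part (a) with $u$ and $c$ multiplied by $a=\delta^{1/2}k^{-1/4}$. Give all systems, including the one with the constant nonlinearity $-ac$, standard Gaussian noise $z$. With $U'$ an independent copy of $U$, the $\chi^2$ divergence of $aU+z$ from $z$ is

$$E\exp(a^2UU')-1\le a^4,$$

because $EU=0$ and $e^x\le1+x+x^2$ for $|x|\le1$. By Pinsker's inequality, replacing $aU+z$ by $z$ in $k$ measurements changes the data law by at most $\sqrt{ka^4/2}\le\delta$ in total variation. The error on the constant system is therefore at least $a\varepsilon$ with probability at least $1-2\delta$. ∎
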